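# Sharp conditions for the local path-following property of inexact interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual method that takes one inexact Newton step, damped by the fraction to the boundary rule, for each value $\mu_k$ of the barrier parameter. Armand, Benoist and Dussault gave sufficient conditions for its iterates to become tangent to the central path near a nonsingular solution. We prove this property under weaker conditions. They admit barrier sequences of order two and, when $\mu_{k+1}/\mu_k\to1$, constant forcing terms. Under standing bounds on the parameters, and apart from one borderline case for the boundary parameter, our conditions are also necessary for the property to hold on all problems with Lipschitz Jacobian. We then treat regular solutions at which strict complementarity fails. For a start in a cone around the central path, monotone and at most linear decrease of $\mu_k$, small residuals and boundary parameters tending to one, tangency holds if $\sum_k4^k\mu_k=\infty$. This condition cannot be weakened.

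**Key words.** interior point methods, primal-dual methods, inexact Newton method, central path, nonlinear complementarity problems, strict complementarity

## 1 Introduction

Given $\Phi:\mathbb R^{n+m+n}\to\mathbb R^{n+m}$, the mixed complementarity problem asks for $w=(x,y,z)$ such that
$$\Phi(w)=0\quad\text{and}\quad 0\le x\perp z\ge0 .$$
The optimality conditions of
$$\text{minimize } f(x)\quad\text{subject to}\quad \psi(x)=0,\ x\ge0 \tag{1.1}$$
correspond to $\Phi(w)=(\nabla f(x)+\nabla\psi(x)y-z,\ \psi(x))$. Put $v=(x,z)$, $F(w)=(\Phi(w),XZe)$ and $\tilde e=(0,e)$, where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)$. The central path $\mu\mapsto w(\mu)$ solves $F(w)=\mu\tilde e$ and ends at a solution $w^*$.

From an iterate with $v_k>0$, the method computes a direction $d_k$ satisfying
$$F'(w_k)d_k+F(w_k)-\mu_{k+1}\tilde e=r_k \tag{1.2}$$
and applies the fraction to the boundary rule
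$$\alpha_k=\max\{\alpha\in(0,1]:\alpha d_k^v\ge-\tau_kv_k\},\qquad w_{k+1}=w_k+\alpha_kd_k . \tag{1.3}$$
With $h_k=\|F(w_k)-\mu_{k+1}\tilde e\|$ in the maximum norm, we allow any residual such that
$$\|r_k\|\le\eta_kh_k+\kappa h_k^p+\zeta_k\quad\text{and}\quad r_k^c\ge-\mu_{k+1}e . \tag{1.4}$$
Here $p\in(1,2]$ and $\kappa\ge0$ are fixed, and $r_k^c$ is the complementarity block of $r_k$. The method never tests proximity to the central path. The *local path-following property* says that nevertheless
$$\alpha_k=1\ \text{ for large }k\qquad\text{and}\qquad w_k=w(\mu_k)+o(\mu_k). \tag{1.5}$$

Armand and Benoist [1] discovered this property for exact steps. Armand, Benoist and Dussault [2, Theorem 5.5] extended it to inexact steps in the sense of [5]. Write $\rho_k=(1-\tau_k)\mu_k/\mu_{k+1}$. They assume that $F'$ is Lipschitz, that $F'(w^*)$ is nonsingular, that $\|r_k^c\|_\infty<\mu_{k+1}$, and that
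$$\beta\mu_k^{1+\sigma}\le\mu_{k+1}\le\gamma\mu_k,\qquad \sup_k\rho_k<\min\{1/2,1/\gamma\},\qquad \zeta_k=o(\mu_{k+1}), \tag{1.6}$$
with $\sigma<1$. Their forcing term is either $o(\mu_{k+1}/\mu_k)$, or $O(h_k^\xi)$ with $\sigma<\xi\le1$. A globalized method with asymptotic unit steps is given in [3]. For methods whose inner iterations enforce proximity, nearly quadratic rates are obtained in [7, 10], and [10] uses the condition $\mu_k^2=o(\mu_{k+1})$. We know of no necessary and sufficient condition for (1.5).

Our main result, Theorem 5.4, provides one at a nonsingular solution, under the standing bounds of Assumption 2.3 and outside the case $\limsup\rho_k=1$. Sufficiency needs only a Jacobian that is Hölder continuous with exponent $p-1$. Necessity refers to the whole class of problems and of residuals (1.4), and needs $p=2$ or $\kappa>0$. The theorem contains [2, Theorem 5.5] and improves it as follows.

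- The lower bound on $\mu_{k+1}$ in (1.6) can be replaced by $\mu_{k+1}\ge\mu_k^p\exp\phi(\log(1/\mu_k))$, for any nondecreasing $\phi\ge0$ with $\int^\infty\phi(t)t^{-2}dt=\infty$. This integral test is sharp. In particular, $\mu_k^2=o(\mu_{k+1})$ does not suffice without a proximity test.
- The upper bound $\mu_{k+1}\le\gamma\mu_k$ is dropped. At steps where $\mu$ does not increase, the bound on $\rho_k$ rises from $1/2$ to the optimal value $1$.
- The forcing term only has to satisfy $\eta_k|\mu_{k+1}-\mu_k|=o(\mu_{k+1})$. Constant forcing terms, which were set aside in [2], are therefore admissible precisely when $\mu_{k+1}/\mu_k\to1$.

Our second result, Theorem 6.3, removes the nonsingularity of $F'(w^*)$ by allowing strict complementarity to fail. For (1.1) it applies under linear independence of the active gradients and the strong second order condition. It requires a start in a cone around the path and more restrictive parameters. Tangency then holds if $\sum4^k\mu_k=\infty$, and can fail otherwise. The ratio $1/4$ is known as the best linear rate of Newton interior methods on degenerate linear complementarity problems [6, 9]. Conical domains of attraction are classical for singular equations [8, 11]. That slow decrease has a centering effect was observed, for limits in an optimal face, in [4]. The series criterion for tangency appears to be new.

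Section 2 states the assumptions and Section 3 proves local convergence. Section 4 studies a scalar recursion, from which Section 5 derives the characterization. Section 6 deals with degenerate solutions, and Section 7 gives examples.

## 2 Notation, assumptions and basic results

We use the maximum norm, so that $\|\tilde e\|=1$. Vector inequalities are componentwise. A vector $d\in\mathbb R^{n+m+n}$ has blocks $d^x,d^y,d^z$, and $d^v=(d^x,d^z)$. The letter $C$ denotes positive constants independent of $k$. Within a single iteration we often omit the index $k$.

**Assumption 2.1** Near the solution $w^*$, the map $\Phi$ is differentiable and $\Phi'$ is Hölder continuous with exponent $p-1$.

**Assumption 2.2** The matrix $F'(w^*)$ is nonsingular.

An index $i$ is *nondegenerate* if $x_i^*+z_i^*>0$. Under Assumption 2.2 all indices are nondegenerate, since otherwise $F'(w^*)$ has a zero row.

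**Assumption 2.3** The sequences $\mu_k\in(0,1)$ and $\zeta_k\ge0$ tend to zero. There are constants such that $0\le\eta_k\le\bar\eta<1$ and $0<\bar\tau\le\tau_k<1$. Moreover, $\rho_k\le1/2$ whenever $\mu_{k+1}>\mu_k$.

The last requirement holds automatically if $\{\mu_k\}$ is nonincreasing, if $\bar\tau\ge1/2$, or under (1.6). Assumption 2.3 is in force in Sections 3 to 5. We set
$$q_k=\frac{\mu_{k+1}}{\mu_k},\qquad \theta_k=1-\tau_k(1-\eta_k),\qquad\bar\theta=1-\bar\tau(1-\bar\eta)<1 .$$
Note that $\max\{1-\tau_k,\eta_k\}\le\theta_k\le\min\{\bar\theta,\,1-\tau_k+\eta_k\}$.

A *run* is a sequence $\{w_k\}_{k\ge j}$ satisfying (1.2)–(1.4), started at any index $j$ with $v_j>0$. Along a run we put
$$g_k=\|F(w_k)-\mu_k\tilde e\|,\qquad t_k=g_k/\mu_k .$$
Under Assumptions 2.1–2.2, the inverse function theorem gives a ball $U$ centered at $w^*$ on which $F'(w)^{-1}$ is bounded and $F$ is bi-Lipschitz. It also defines $w(\mu)\in U$ for small $\mu$. Hence, for a run converging to $w^*$, the relation $w_k=w(\mu_k)+o(\mu_k)$ is equivalent to $t_k\to0$.

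## 3 Convergence

This section adapts the convergence analysis of [1, 2] to (1.4). The first lemma is a variant of [2, Lemma 3.4] and does not use Assumption 2.2.

**Lemma 3.1** *If $w_k$ is close to $w^*$, $v_k>0$ and $r^c_k\ge-\mu_{k+1}e$, then for every nondegenerate index $i$,*
$$\min\{d_i^x/x_i,\ d_i^z/z_i\}\ge-1-C\|d_k\| .$$

*Proof.* Row $i$ of the complementarity block of (1.2) reads
$$z_id_i^x+x_id_i^z=\mu_{k+1}+r_i^c-x_iz_i . \tag{3.1}$$
Thus $d_i^x/x_i+d_i^z/z_i\ge-1$. One of $x_i,z_i$ is bounded away from zero, so one of the two quotients is at most $C\|d_k\|$ in absolute value. □

When this bound holds for all indices, (1.3) gives
$$\alpha_k\ge\frac{\tau_k}{1+C\|d_k\|}\ge\tau_k-C\|d_k\| . \tag{3.2}$$

**Lemma 3.2** *Let Assumptions 2.1–2.2 hold. If $\|w_k-w^*\|$, $\mu_{k+1}$ and $\zeta_k$ are small enough, then $\|d_k\|\le C(h_k+\zeta_k)$, $w_{k+1}\in U$, and*
$$g_{k+1}\le(1-\alpha_k+\alpha_k\eta_k)h_k+C(h_k^p+\zeta_k), \tag{3.3}$$
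$$g_{k+1}\le\theta_kh_k+C(h_k^p+\zeta_k). \tag{3.4}$$

*Proof.* We may suppose that $h_k,\zeta_k\le1$. Then $\|d_k\|\le C(h_k+\|r_k\|)\le C(h_k+\zeta_k)$, which is small, so $w_{k+1}\in U$. By Assumption 2.1 and (1.2),
$$F(w_{k+1})-\mu_{k+1}\tilde e=(1-\alpha_k)(F(w_k)-\mu_{k+1}\tilde e)+\alpha_kr_k+O(\|d_k\|^p).$$
Together with (1.4), this gives (3.3). Inserting (3.2) gives (3.4). □

**Proposition 3.3** *Let Assumptions 2.1–2.2 hold and let $\delta>0$. There exist $\delta^*>0$ and $j_0$ such that every run started at an index $j\ge j_0$ with $\|w_j-w^*\|\le\delta^*$ is well defined, stays within distance $\delta$ of $w^*$, and converges to $w^*$.*

*Proof.* Let $\epsilon>0$ be small and put $W=\{w\in U:\|F(w)\|\le\epsilon\}$. This is a neighborhood of $w^*$ of radius $O(\epsilon)$. If $w_k\in W$ and $k$ is large, then (3.4) and $h_k\le\|F(w_k)\|+\mu_{k+1}$ give
$$\|F(w_{k+1})\|\le\tfrac12(1+\bar\theta)\|F(w_k)\|+C(\mu_{k+1}+\zeta_k).$$
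So $W$ is invariant from some index $j_0$ on. Taking upper limits shows that $F(w_k)\to0$. □

## 4 Technical lemmas

Our first two conditions on the parameters are
$$\mu_k^p+\eta_k|\mu_{k+1}-\mu_k|+\zeta_k=o(\mu_{k+1}), \tag{C1}$$
$$\limsup_{k\to\infty}\rho_k<1 . \tag{C2}$$
Both are assumed throughout this section.

**Lemma 4.1** *Along any subsequence on which $q_k\to q\in[0,\infty]$ with $q\ne1$, we have $\eta_k/q_k\to0$. Moreover, there is $\rho\in[\bar\theta,1)$ such that $\theta_k/q_k\le\rho$ for all large $k$.*

*Proof.* By (C1), $\eta_k|1-q_k|/q_k\to0$, which gives the first claim. Along such a subsequence, $\theta_k/q_k\le\rho_k+o(1)$. Along a subsequence with $q_k\to1$, we have $\theta_k/q_k\le\bar\theta+o(1)$. Hence $\limsup\theta_k/q_k<1$. □

We fix this $\rho$. For large $k$ it also bounds $\rho_k$ and $\eta_k/q_k$. Define
$$b_k=\log\frac1{\mu_k},\qquad\gamma_k=\log\frac{\mu_{k+1}}{\mu_k^p},\qquad c_k=\log\frac{q_k}{\theta_k}.$$
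Then $\gamma_k\to\infty$, and $c_k\ge\log(1/\rho)>0$ for large $k$.

The third condition ensures that iterates which lag behind the barrier parameter catch up with it. Roughly, the lag $\log t_k$ decreases by $c_k$ when the linear term of (3.4) dominates. When the other term dominates, the lag is multiplied by $p$ and then decreases by $\gamma_k$. This motivates the following definition.

For $S\subset\mathbb N$, let $\pi_k=p^{-|S\cap[0,k)|}$. We call $S$ an *obstruction* if
$$\sum_{k\in S}\pi_k\gamma_k+\sum_{k\notin S}\pi_kc_k<\infty\qquad\text{and}\qquad\inf_k\pi_kb_k>0 . \tag{4.1}$$
An obstruction is infinite, because $c_k$ is eventually bounded below by a positive constant. The third condition is
$$\text{there is no obstruction.} \tag{C3}$$

The next lemma takes the place of [2, Lemmas 4.1–4.3]. As in that paper, we split the indices according to the dominant term. The weights $\pi_k$ are what make the result exact.

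**Lemma 4.2** *Assume (C3). If $g_k\ge0$ tends to zero and*
$$g_{k+1}\le\theta_kg_k+Cg_k^p+C\mu_{k+1} \tag{4.2}$$
*for large $k$, then $t_k=g_k/\mu_k$ is bounded.*

*Proof.* For large $k$ we have $t_{k+1}\le\rho t_k+C\exp(-\gamma_k)t_k^p+C$. If $T\ge2C/(1-\rho)$, it follows that $t_k\le T$ implies $t_{k+1}\le T$ once $k$ is large. So either $\{t_k\}$ is bounded or $t_k\to\infty$. Suppose that $t_k\to\infty$.

The last term of (4.2) is then $o(g_{k+1})$. We use the inequality $a+a'\le\max\{(1+\epsilon)a,(1+1/\epsilon)a'\}$ for $a,a'\ge0$, with $\epsilon$ small. It gives $C'\ge1$ and an index $j$ such that
$$g_{k+1}\le\max\{\rho^{-1/2}\theta_kg_k,\ C'g_k^p\}\qquad(k\ge j).$$
Put
$$D_k=\log t_k,\qquad a_k=-\log g_k-\frac{\log C'}{p-1}.$$
Increase $j$ so that, for $k\ge j$, we have $D_k>0$, $a_k>0$, $\gamma_k\ge2\log C'$ and $c_k\ge\log(1/\rho)$. Let $S=\{k\ge j:g_{k+1}\le C'g_k^p\}$.

For $k\in S$ we have
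$$\pi_{k+1}=\pi_k/p,\qquad D_{k+1}\le pD_k-\gamma_k/2,\qquad a_{k+1}\ge pa_k .$$
For $k\ge j$ outside $S$, using $\theta_k\le\rho$, we have
$$\pi_{k+1}=\pi_k,\qquad D_{k+1}\le D_k-c_k/2,\qquad a_{k+1}\ge a_k .$$
Thus the positive sequence $\pi_kD_k$ decreases at each step by at least $1/(2p)$ times the corresponding term of the series in (4.1). That series therefore converges. Also, $\pi_ka_k$ is positive and nondecreasing, and $b_k\ge a_k$ because $g_k\ge\mu_k$. So $S$ is an obstruction, which contradicts (C3). □

Condition (C3) is easy to check in the usual situations.

**Lemma 4.3**

(a) *Let $\phi\ge0$ be nondecreasing with $\int^\infty\phi(t)t^{-2}dt=\infty$. If $\gamma_k\ge\phi(b_k)$ for large $k$, then (C3) holds.*

(b) *Condition (C3) implies $p^{-k}b_k\to0$. The converse is true if $\{\gamma_k\}$ is nondecreasing.*

*Proof.* If $S=\{k_0<k_1<\cdots\}$ is an obstruction, then for some $\epsilon>0$,
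$$\sum_ip^{-i}\gamma_{k_i}<\infty\qquad\text{and}\qquad b_{k_i}\ge\epsilon p^i . \tag{4.3}$$
In case (a), this makes the series $\sum_ip^{-i}\phi(\epsilon p^i)$ converge. By monotonicity of $\phi$, the integral then converges too, a contradiction.

For (b), the identity $b_{k+1}=pb_k-\gamma_k$ gives
$$p^{-k}b_k=b_0-\sum_{l<k}p^{-l-1}\gamma_l . \tag{4.4}$$
The left side is positive and $\gamma_l>0$ for large $l$. So the series converges and $p^{-k}b_k$ has a limit. If this limit is positive, $\mathbb N$ is an obstruction.

If the limit is zero, then $b_k=\sum_{l\ge0}p^{-l-1}\gamma_{k+l}$. For nondecreasing $\gamma_k$, an obstruction would then satisfy
$$p^{-i}b_{k_i}\le\sum_{l\ge0}p^{-i-l-1}\gamma_{k_{i+l}}\to0,$$
which contradicts (4.3). □

## 5 Asymptotic behavior

In the first two lemmas we suppose that Assumptions 2.1–2.2 and (C1)–(C3) hold, and we fix a run converging to $w^*$.

We have $h_k\le g_k+|\mu_{k+1}-\mu_k|$, and $\theta_k|\mu_{k+1}-\mu_k|\le\mu_{k+1}$ for large $k$. So (3.4) and (C1) imply (4.2), and $\{t_k\}$ is bounded by Lemma 4.2. Consequently
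$$h_k+\|d_k\|=O(\mu_k+\mu_{k+1}),\qquad h_k^p=o(\mu_{k+1}).$$
From (1.4), (3.3) and (C1) we obtain
$$\frac{\|r_k\|}{\mu_{k+1}}\le\frac{\eta_k}{q_k}t_k+o(1), \tag{5.1}$$
$$t_{k+1}\le(1-\alpha_k)\frac{t_k+|1-q_k|}{q_k}+\alpha_k\frac{\eta_k}{q_k}t_k+o(1). \tag{5.2}$$
To go from boundedness to $t_k\to0$, we need a better estimate of a damped step than (3.2).

**Lemma 5.1** *Along a subsequence on which $\alpha_k<1$ and $r_k=o(\mu_{k+1})$, there are numbers $\hat q_k=q_k(1+o(1))$ such that, for large $k$, we have $\alpha_k\ge\tau_k$, $1+t_k>\hat q_k$ and*
$$0<1-\alpha_k\le\frac{(1-\tau_k)(1+t_k)-\hat q_k}{1+t_k-\hat q_k}. \tag{5.3}$$
*In particular, $\rho_k(1+t_k)\ge1+o(1)$.*

*Proof.* Some inequality in (1.3) is active. By symmetry, say $\alpha_kd_i^x=-\tau_kx_i$. Since $d_k\to0$ and $\tau_k\ge\bar\tau$, we have $x_i^*=0$ for large $k$, and hence $z_i^*>0$.

Put $P=x_iz_i/\mu_k\le1+t_k$. Then $x_i=O(\mu_k)$, and $x_id_i^z=o(\mu_{k+1})$ by (C1), since $p\le2$. Equation (3.1) becomes $z_id_i^x=\mu_k(\hat q_k-P)$, where
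$$\hat q_k=(\mu_{k+1}+r_i^c-x_id_i^z)/\mu_k=q_k(1+o(1))>0 .$$
Hence $\alpha_k(P-\hat q_k)=\tau_kP$. It follows that $P>\hat q_k$ and
$$\alpha_k=\frac{\tau_kP}{P-\hat q_k}\ge\frac{\tau_k(1+t_k)}{1+t_k-\hat q_k}\ge\tau_k .$$
This is (5.3). The last claim expresses that the numerator in (5.3) is positive. □

**Lemma 5.2** *The run satisfies (1.5).*

*Proof.* Let $\bar t=\limsup t_k<\infty$. Choose a subsequence along which $t_{k+1}\to\bar t$ and $q_k\to q\in[0,\infty]$, and along which either always $\alpha_k=1$ or always $\alpha_k<1$. We claim that, along it,
$$t_{k+1}\le\rho t_k+o(1). \tag{5.4}$$

If $\alpha_k=1$, this is immediate from (5.2). If $q=1$, it follows from (5.2), because $1-\alpha_k+\alpha_k\eta_k\le\theta_k+o(1)$ by (3.2).

In the remaining cases, $\alpha_k<1$ and $\eta_k/q_k\to0$ by Lemma 4.1. So $r_k=o(\mu_{k+1})$ by (5.1), and Lemma 5.1 applies.

If $q<1$, then $1+t_k-q_k$ is bounded away from zero. By (5.2) and (5.3),
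$$t_{k+1}\le\Big(\rho_k(1+t_k)-\frac{\hat q_k}{q_k}\Big)\frac{1+t_k-q_k}{1+t_k-\hat q_k}+o(1)=\rho_k(1+t_k)-1+o(1),$$
which implies (5.4).

If $q>1$, then $\rho_k\le1/2$ by Assumption 2.3, so $t_k\ge1+o(1)$ by Lemma 5.1. Therefore
$$\frac{t_k+q_k-1}{q_k}=t_k-(t_k-1)\Big(1-\frac1{q_k}\Big)\le t_k+o(1).$$
Since $1-\alpha_k\le1-\tau_k\le\rho$, we again obtain (5.4) from (5.2).

Now (5.4) gives $\bar t\le\rho\bar t$, so $t_k\to0$. By (5.1), $r_k=o(\mu_{k+1})$ along the whole sequence. If $\alpha_k<1$ infinitely often, Lemma 5.1 would give $\rho\ge1$, which is false. □

A single one-dimensional problem shows that the conditions are needed.

**Lemma 5.3** *Suppose that $p=2$ or $\kappa>0$. Consider the minimization of $x+x^2/2$ over $x\ge0$, so that $\Phi(x,z)=1+x-z$ and $w^*=(0,1)$. Suppose that every run converging to $w^*$ satisfies $w_k=w(\mu_k)+o(\mu_k)$. Then (C1) holds and $\limsup\rho_k\le1$. If (C2) holds, then so does (C3).*

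*Proof.* The problem satisfies Assumptions 2.1–2.2, and $x(\mu)=\mu+O(\mu^2)$. Start with $z_j=1+x_j$ and take
$$r_k=(0,R_k),\qquad R_k=\eta_kh_k+\kappa h_k^p+\zeta_k .$$
These residuals satisfy (1.4). The relation $z_k=1+x_k$ is preserved, so $h_k=|x_k(1+x_k)-\mu_{k+1}|$ and
$$x_{k+1}=\max\Big\{(1-\tau_k)x_k,\ \frac{x_k^2+\mu_{k+1}+R_k}{1+2x_k}\Big\}. \tag{5.5}$$
By Proposition 3.3, there is $\bar x>0$ such that, for every large $j$, the run with $x_j=\bar x$ converges and satisfies $x_k\le1/2$. By hypothesis, $x_k/\mu_k\to1$ on each of these runs.

The first term in (5.5) gives $\limsup\rho_k\le1$. The second gives $x_k^2+R_k=o(\mu_{k+1})$. Thus $\mu_k^2+\zeta_k=o(\mu_{k+1})$. Since
$$h_k=(1+o(1))|\mu_{k+1}-\mu_k|+o(\mu_{k+1}),$$
we also get $\eta_k|\mu_{k+1}-\mu_k|=o(\mu_{k+1})$. Next, $x_k\le h_k+\mu_{k+1}$ gives $x_k^p\le2(h_k^p+\mu_{k+1}^p)$, which is $o(\mu_{k+1})$ if $\kappa>0$. This proves (C1).

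The same two bounds on $x_k$ give
$$\mu_{k+1}+\eta_kh_k\ge\eta_kx_k,\qquad \mu_{k+1}+\kappa h_k^p\ge\tfrac12\min\{1,\kappa\}x_k^p .$$
Hence (5.5) implies $x_{k+1}\ge\exp(-L)\max\{\theta_kx_k,x_k^p\}$, with a constant $L>0$ independent of $j$ and $k$. For $D_k=\log(x_k/\mu_k)$, this says that both
$$D_{k+1}\ge pD_k-\gamma_k-L\qquad\text{and}\qquad D_{k+1}\ge D_k-c_k-L .$$

Assume (C2), and suppose that $S$ is an obstruction. Use the first inequality on $S$ and the second outside $S$. Since $\gamma_k$ and $c_k$ are eventually bounded below by a positive constant, we obtain for all $k\ge j$
$$\pi_kD_k\ge\pi_j(b_j+\log\bar x)-C\,\Sigma_j .$$
Here $\Sigma_j$ is the tail from index $j$ of the series in (4.1), and $C$ does not depend on $j$. As $\pi_j\to0$ and $\Sigma_j\to0$, the right side is positive for large $j$. On that run $D_k\to\infty$, a contradiction. □

We say that the parameters have *property* (P) if (1.5) holds for every problem satisfying Assumptions 2.1–2.2 and every run converging to $w^*$. Lemmas 5.2 and 5.3 prove our main result.

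**Theorem 5.4** *Let Assumption 2.3 hold.*

(a) *Conditions (C1)–(C3) imply (P). In particular, under these conditions all the runs of Proposition 3.3 satisfy (1.5).*

(b) *Let $p=2$ or $\kappa>0$. Then (P) implies (C1) and $\limsup\rho_k\le1$. If $\limsup\rho_k\ne1$, then (P) is equivalent to (C1)–(C3).*

The choice $p=2$ and $\eta_k=\zeta_k=\kappa=0$ is the exact method of [1], so the characterization covers that method too.

**Corollary 5.5** *Let Assumption 2.3 and (C2) hold, and let $\phi\ge0$ be nondecreasing. In (b)–(d), suppose that $p=2$ or $\kappa>0$.*

(a) *If (C1) holds, $\int^\infty\phi(t)t^{-2}dt=\infty$, and $\mu_{k+1}\ge\mu_k^p\exp\phi(b_k)$ for large $k$, then (P) holds.*

(b) *If the integral converges, $\mu_{k+1}=\mu_k^p\exp\phi(b_k)$, and $\mu_0$ is small enough, then (P) fails.*

(c) *If $\mu_{k+1}/\mu_k^p$ is nondecreasing, then (P) holds if and only if (C1) holds and $p^{-k}\log\mu_k\to0$.*

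(d) *If $\eta_k=\eta\in(0,1)$ is constant, then (P) holds if and only if $q_k\to1$ and $\zeta_k=o(\mu_{k+1})$.*

*Proof.* Parts (a) and (c) follow from Lemma 4.3 and Theorem 5.4.

In (b) we have $\phi(t)=o(t)$, so $b_k$ increases to infinity when $b_0$ is large. Also $b_k\le p^kb_0$. Hence
$$\sum_kp^{-k-1}\phi(b_k)\le\frac{b_0}{p-1}\int_{b_0}^\infty\frac{\phi(t)}{t^2}dt\le\frac{b_0}2$$
for large $b_0$. By (4.4), $p^{-k}b_k\ge b_0/2$. So (P) fails, by Theorem 5.4(b) and Lemma 4.3(b).

In (d), the two stated conditions are equivalent to (C1). They give $\gamma_k=(p-1)b_k+o(1)$, so (a) applies. □

**Remark 5.6** To recover [2, Theorem 5.5], take $p=2$ and $\kappa=0$ for the first type of forcing term. For the second type, take $p=1+\xi$ and $\eta_k=0$. In both cases $\eta_k\to0$, so passing from the Euclidean norm to the maximum norm only multiplies $\eta_k$, $\kappa$ and $\zeta_k$ by constants. After finitely many indices are discarded, (1.6) implies Assumption 2.3, (C1) and (C2). Corollary 5.5(a) then applies with $\phi(t)=\epsilon t$, where $0<\epsilon<p-1-\sigma$.

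## 6 Degenerate solutions

We now drop Assumption 2.2 and suppose that $J=\{i:x_i^*=z_i^*=0\}$ is nonempty. Let $G$ be the map obtained from $F$ by deleting the rows $x_iz_i$ with $i\in J$. Let $e_G$ be the corresponding part of $\tilde e$, and put $B=G'(w^*)$. Define the symmetric bilinear map
$$Q(a,d)=(a_i^xd_i^z+a_i^zd_i^x)_{i\in J}.$$
At $w=w^*+a$, the deleted rows have value $\frac12Q(a,a)$ and derivative $Q(a,\cdot)$.

**Assumption 6.1** There is a vector $u$ with $u_i^x,u_i^z>0$ for $i\in J$, $Bu=0$ and $Q(u,u)=2e$, such that the linear map $A:d\mapsto(Bd,Q(u,d))$ is nonsingular.

The square-root behavior of the central path in the next lemma is well known for nonlinear programs; see [12].

**Lemma 6.2** *Under Assumptions 2.1 and 6.1, there is a central path with $v(\mu)>0$ and*
$$w(\mu)=w^*+\sqrt\mu\,u+o(\sqrt\mu). \tag{6.1}$$
*Assumption 6.1 holds for (1.1) if the active constraint gradients are linearly independent and the Hessian $H$ of the Lagrangian is positive definite on*
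$$T=\{x:\nabla\psi(x^*)^\top x=0,\ x_i=0\text{ whenever }z_i^*>0\}.$$

*Proof.* For $s>0$, the equation $F(w^*+sa)=s^2\tilde e$ is equivalent to
$$\int_0^1G'(w^*+tsa)a\,dt-se_G=0,\qquad\tfrac12Q(a,a)-e=0 .$$
This system and its derivative in $a$ are continuous in $(s,a)$. At $(0,u)$ the system is satisfied and the derivative is $A$. The implicit function theorem gives (6.1). Each pair $x_i(\mu),z_i(\mu)$ has product $\mu$ and at least one positive member, so $v(\mu)>0$.

For (1.1), linear independence shows that $\{x\in T:x_J>0\}$ is nonempty. The function $\frac12x^\top Hx-\sum_{i\in J}\log x_i$ attains its minimum on this set at some $u^x$. Put $u_i^z=1/u_i^x$ for $i\in J$, and $u_i^z=0$ when $x_i^*>0$. The multipliers of the constraints defining $T$ supply $u^y$ and the remaining components of $u^z$. Then $Bu=0$ and $Q(u,u)=2e$.

If $Ad=0$, then $d^x\in T$ and
$$(d^x)^\top Hd^x=(d^x)^\top d^z=-\sum_{i\in J}\frac{u_i^z}{u_i^x}(d_i^x)^2\le0 .$$
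So $d^x=0$, and linear independence gives $d=0$. □

A ball of starting points is no longer adequate. For $n=1$ and $\Phi=x-z$, an exact step from $x_0=z_0$ leads to $(x_0+\mu_1/x_0)/2$ when $x_0<\sqrt{\mu_1}$. This is unbounded as $x_0\to0$. We therefore start in a cone around $u$.

**Theorem 6.3** *Let Assumptions 2.1 and 6.1 hold, and let $\bar\tau\in(0,1)$. There is $\varepsilon>0$ with the following property. Suppose that*

- *$\{\mu_k\}$ is nonincreasing, tends to zero, and $\inf_kq_k>0$;*
- *$\tau_k\in[\bar\tau,1)$ and $\tau_k\to1$;*
- *$\|r_k\|\le\varepsilon\mu_{k+1}$ and $r_k=o(\mu_{k+1})$;*
- *$v_0>0$ and $\|w_0-w^*-s_0u\|\le\varepsilon s_0$ for some $s_0\in[\sqrt{\mu_1},\varepsilon]$.*

*Then the iterates (1.2)–(1.3) are well defined and converge to $w^*$, and $\alpha_k=1$ for large $k$. Moreover:*

(a) *If $\sum_k4^k\mu_k=\infty$, then $w_k=w(s_k^2)+o(s_k)$ for a positive sequence $s_k\to0$ that eventually satisfies $s_{k+1}=\frac12(s_k+\mu_{k+1}/s_k)$.*

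(b) *We have $w_k=w(\mu_k)+o(\sqrt{\mu_k})$ if and only if $q_k\to1$.*

*Proof.* Put $\xi=p-1$ and define
$$\sigma_k=\frac{\mu_{k+1}}{s_k^2},\qquad\lambda_k=1-\frac{\alpha_k}2(1-\sigma_k),\qquad s_{k+1}=\lambda_ks_k .$$
If $\sigma_k\le1$, then $\frac12\le\lambda_k\le1$ and $s_{k+1}\ge\frac12(1+\sigma_k)s_k\ge\sqrt{\mu_{k+1}}$. So $\sigma_{k+1}\le1$. Thus $\sigma_k\le1$ and $s_k\le\varepsilon$ as long as the iterates exist.

Write $w_k=w^*+s_k(u+E_k)$ and $\epsilon_k=\|r_k\|/\mu_{k+1}$. We measure $E$ in the norm
$$|E|=\beta+\chi,\qquad\beta=\|BE\|,\quad\chi=\|Q(u,E)\| .$$

*One iteration.* Suppose that $|E|,s,\epsilon\le\delta$, where $\delta<1$ is small and depends only on the problem and on $\bar\tau$. The constants below depend only on these data as well.

After its $J$-rows are divided by $s$, the matrix $F'(w_k)$ is a small perturbation of $A$. It is therefore nonsingular. Write
$$d=s\big(-\tfrac12(u+E)+\tfrac\sigma2u+\Delta\big).$$
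We have $G'(w_k)=B+O(s^\xi)$, $G(w_k)=sBE+O(s^{1+\xi})$ and $\mu_{k+1}\le s^2$. So (1.2) becomes
$$B\Delta=-\tfrac12BE+O\big(s^\xi(1+\|\Delta\|)\big),$$
$$Q(u,\Delta)=-\tfrac\sigma2Q(u,E)-Q(E,\Delta)+O(\sigma\epsilon).$$
As $A$ is nonsingular and $\delta$ is small, $\|\Delta\|=O(\beta+\sigma\chi+s^\xi+\sigma\epsilon)$.

It follows that $\|d\|=O(s)$, and that $d_i^x/x_i$ and $d_i^z/z_i$ are at least $-3/4$ for $i\in J$. Lemma 3.1 covers the other indices. Hence (3.2) holds and $\alpha\ge\bar\tau/2$.

The new error $E'=E_{k+1}$ satisfies $\lambda E'=(1-\alpha/2)E+\alpha\Delta$. Therefore
$$\lambda BE'=(1-\alpha)BE+O(s^\xi),$$
$$\lambda Q(u,E')=(\lambda-\alpha\sigma)Q(u,E)+O(|E|\,\|\Delta\|+\sigma\epsilon).$$
Now $(1-\alpha)/\lambda\le1-\alpha/2$ and $0\le(\lambda-\alpha\sigma)/\lambda\le1-\alpha\sigma$. Thus
$$|E'|\le(1-\tfrac{\bar\tau}4)\beta+(1-\tfrac{\bar\tau}2\sigma)\chi+C|E|(\beta+\sigma\chi)+C_1(s^\xi+\sigma\epsilon).$$
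With $\nu=\bar\tau/8$ and $C\delta\le\nu$, this yields
$$|E'|\le(1-\nu\sigma)|E|+C_1(s^\xi+\sigma\epsilon).$$

The term $s^\xi$ lacks a factor $\sigma$, but $s$ itself contracts when $\sigma$ is small. Indeed, by concavity, $\lambda^\xi\le1-\xi\bar\tau(1-\sigma)/4$. Put $M=4C_1/(\xi\bar\tau)$ and $V_k=|E_k|+Ms_k^\xi$. Adding the last two estimates gives
$$V_{k+1}\le(1-\nu\sigma_k)V_k+\nu\sigma_k\,C_2(s_k^\xi+\epsilon_k) \tag{6.2}$$
for a constant $C_2$.

*Convergence.* Choose $\varepsilon\le\delta$ so small that $V_0\le\delta$ and $C_2(\varepsilon^\xi+\varepsilon)\le\delta$. By (6.2) and induction, all iterates exist and $V_k\le\delta$. If $s_k$ had a positive limit, then $\sigma_k\to0$ and eventually $\lambda_k\le1-\bar\tau/8$, which is impossible. So $s_k\to0$, $w_k\to w^*$ and $d_k\to0$. By (3.2), $\alpha_k\to1$.

*Unit steps.* For large $k$, indices in $J$ do not restrict the step, because $\tau_k\ge3/4$. Consider $i\notin J$, say with $z_i^*>0$. Then $d_i^z/z_i\to0$, so $z_i$ does not restrict the step either.

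Put $P_k=z_i^*[x_k]_i/\mu_k$. By (3.1) and $\inf q_k>0$,
$$z_i^*(x_i+d_i^x)/\mu_{k+1}=1+o(1)+o(P_k).$$
Since $\alpha_k\to1$, we also have $P_{k+1}=1+o(1)+o(P_k)$. Hence $P_k\to1$, and
$$(x_i+d_i^x)/x_i=q_k(1+o(1))\ge1-\tau_k$$
for large $k$. So $\alpha_k=1$ eventually, and then $s_{k+1}=\frac12(1+\sigma_k)s_k$.

*Part (a).* If $\sum\sigma_k<\infty$, then $2^ks_k$ is bounded, and
$$\sum_k4^k\mu_{k+1}=\sum_k\sigma_k(2^ks_k)^2<\infty .$$
The hypothesis of (a) therefore forces $\sum\sigma_k=\infty$, so $\prod(1-\nu\sigma_k)=0$. Since $s_k^\xi+\epsilon_k\to0$, (6.2) gives $V_k\to0$. We conclude with (6.1).

*Part (b).* If $q_k\to1$, then (a) applies. For large $k$, the ratios $\ell_k=s_k/\sqrt{\mu_k}$ satisfy $\ell_k\ge1$ and $\ell_{k+1}\le\frac12(\ell_k/\sqrt{q_k}+1)$. So $\ell_k\to1$, and $w_k=w(\mu_k)+o(\sqrt{\mu_k})$.

Conversely, suppose that $w_k=w^*+\sqrt{\mu_k}(u+o(1))$. Then $d_k=\sqrt{\mu_k}\big((\sqrt{q_k}-1)u+o(1)\big)$. For $i\in J$, (3.1) gives $2(\sqrt{q_k}-1)=q_k-1+o(1)$. This means that $(\sqrt{q_k}-1)^2\to0$. □

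The series condition cannot be weakened.

**Proposition 6.4** *Let $n=2$, $m=0$ and $\Phi=x-z$, so that $w^*=0$ and $u=(e,e)$. Take exact steps with $\tau_k\ge1/2$. Let $\{\mu_k\}$ be nonincreasing with $\sum4^k\mu_k<\infty$. For any $\varepsilon>0$ and $s_0\ge\sqrt{\mu_1}$, start at $x_0=z_0=s_0(1,1+\varepsilon)$. Then $w_k/\|w_k\|$ converges to a vector different from $u$.*

*Proof.* We have $x_k=z_k$ and $\alpha_k=1$ for all $k$. The two components $a_k,a_k'$ of $x_k$ both follow the recursion $a_{k+1}=\frac12(a_k+\mu_{k+1}/a_k)$. Hence
$$a'_{k+1}-a_{k+1}=\tfrac12(a'_k-a_k)\Big(1-\frac{\mu_{k+1}}{a_ka'_k}\Big).$$
By induction, $a'_k>a_k\ge\max\{\sqrt{\mu_{k+1}},2^{-k}s_0\}$. So $\sum\mu_{k+1}/a_k^2<\infty$, and the last factor above lies in $(0,1)$. The infinite products for $2^ka_k$ and $2^k(a'_k-a_k)$ therefore converge to positive limits. Thus $a'_k/a_k$ has a limit greater than one. □

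## 7 Illustration

We take $p=2$ and $\kappa=\zeta_k=0$. The first three examples concern nonsingular solutions, and none of them is decided by [2, Theorem 5.5].

**Constant accuracy.** Let $\mu_k=\exp(-\sqrt{k+1})$, $\eta_k=0.9$ and $\tau_k=0.995$. Then (P) holds by Corollary 5.5(d), although each linear system is solved only to a fixed relative accuracy.

**Order two.** Take exact steps and $1-\tau_k=q_k/4$. With $a>0$ and $\mu_0$ small, let
$$\mu_{k+1}=\mu_k^{\,2-(\log\log(1/\mu_k))^{-a}}.$$
For every $a$, we have $\mu_k^2=o(\mu_{k+1})$ and $\log\mu_{k+1}/\log\mu_k\to2$. Apply Corollary 5.5 with $\phi(t)=t/(\log t)^a$ for large $t$. It shows that (P) holds if and only if $a\le1$.

**An irregular sequence.** Take exact steps and $1-\tau_k=q_k/4$ again, so that $c_k=\log4$. Let $b_0=4$ and
$$b_{k+1}=2b_k-\sqrt{b_k}\quad(k\text{ even}),\qquad b_{k+1}=b_k+1\quad(k\text{ odd}).$$
Conditions (C1) and (C2) hold. We have $\frac32b_{2i}\le b_{2i+2}\le2b_{2i}$, so $\sum_i b_{2i}^{-1/2}<\infty$ and $2^{-i}b_{2i}$ has a positive limit. The even integers then form an obstruction, and (P) fails. Yet $b_k$ grows only like $2^{k/2}$, so the monotonicity assumption in Corollary 5.5(c) cannot be omitted.

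**Linear decrease at a degenerate solution.** In the setting of Theorem 6.3, let $\mu_k=\mu_0q^k$ with $0<q<1$. If $q\ge1/4$, the iterates are tangent to the central path, but $w_k-w(\mu_k)$ is not $o(\sqrt{\mu_k})$. If $q<1/4$, tangency fails for the problem of Proposition 6.4.

## References

[1] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Math. Program., 115 (2008), pp. 199–222.

[2] P. Armand, J. Benoist, and J.-P. Dussault, *Local path-following property of inexact interior methods in nonlinear programming*, Comput. Optim. Appl., 52 (2012), pp. 209–238. Statements and numbering are quoted from the preprint of May 21, 2010.

[3] P. Armand, J. Benoist, and D. Orban, *From global to local convergence of interior methods for nonlinear optimization*, Optim. Methods Softw., 28 (2013), pp. 1051–1080.

[4] J. F. Bonnans and C. C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Math. Oper. Res., 21 (1996), pp. 1–25.

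[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[6] A. S. El-Bakry, R. A. Tapia, and Y. Zhang, *On the convergence rate of Newton interior-point methods in the absence of strict complementarity*, Comput. Optim. Appl., 6 (1996), pp. 157–167.

[7] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM J. Optim., 11 (2001), pp. 974–1002.

[8] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[9] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[10] M. Obara, T. Okuno, and A. Takeda, *Local near-quadratic convergence of Riemannian interior point methods*, arXiv:2505.19724, 2025.

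[11] C. Oberlin and S. J. Wright, *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*, Math. Program., 117 (2009), pp. 355–386.

[12] S. J. Wright and D. Orban, *Properties of the log-barrier function on degenerate nonlinear programs*, Math. Oper. Res., 27 (2002), pp. 585–613.
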